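# The Breakdown Point of Support Recovery for Sparse and Dense Sensing Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many outliers support recovery can withstand, both in general and when the sensing matrix must be sparse. A $k$-sparse vector in $\mathbb R^n$, with nonzero entries of magnitude at least $\mu$, is measured by a designed matrix with entries in $[-1,1]$. The measurements are unquantized and carry independent noise with a continuous symmetric unimodal density $f$. Each is independently replaced, with probability $q$, by an arbitrary value that may depend on the matrix. We show that the support can be confined to a list whose size does not grow with $n$ or $k$ if and only if $q<q^*=2\mu f(0)/(1+2\mu f(0))$. Below $q^*$, polynomial time and $O(k\log n)$ non-adaptive measurements suffice. For sparse matrices the limit is $\min\{q^*,1/2\}$. Below it, $k^{o(1)}\log n$ nonzero entries per column suffice, whereas for $q>1/2$ a bounded list requires $\Omega(k)$, however many measurements are taken. Constants depend on $q,\mu,f$. The sparse case $q=1/2$ is left open.**

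***Index Terms*—Support recovery, outliers, breakdown point, list decoding, sparse matrices, sketching, compressive sensing.**

## I. Introduction

### A. Motivation

Haupt and Baraniuk [1] showed that very sparse random matrices can identify the support of a sparse signal from badly corrupted data. Their *Sign-Sketch* procedure uses $O(k\log n)$ measurements and $O(\log n)$ nonzero entries per column, and decides each coordinate by a vote on signs. With nonzero matrix entries $\pm1$, smallest signal amplitude $\mu$, Gaussian noise of variance $\sigma^2$ and outlier probability $q$, their sufficient condition is
$$q+\tfrac12e^{-\mu^2/(2\sigma^2)}<\tfrac12 .$$
This raises two questions. What is the true limit on $q$ at a given signal-to-noise ratio? And does the constant $1/2$ come from the vote, from the sparsity of the matrix, or from the problem itself?

The answers depend on what outliers may do. The analysis in [1] treats the votes of a zero coordinate as fair coin flips, which is valid when the outlier values are independent of the matrix. In suitable models, such corruptions can be corrected even when they affect nearly all measurements [2], [3]. Here we allow dependence on the matrix, as occurs when an interfering signal passes through the same acquisition hardware. A decoder may then be unable to tell signal from interference, so we ask for a short list of supports containing the right one.

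### B. Problem Specification

Let $n\ge2$ and $1\le k\le n$. Write $\mathcal X$ for the set of $x\in\mathbb R^n$ with at most $k$ nonzero entries, each of magnitude at least $\mu>0$. No upper bound on the amplitudes is assumed. We observe
$$y=Ax+w+o. \tag{1}$$

1. The matrix $A\in[-1,1]^{m\times n}$ is drawn from a distribution of our choice, independently of $x$.
2. The entries of $w$ are independent, with a continuous even density $f$ that is nonincreasing on $[0,\infty)$. Its distribution function is $F$. Gaussian and Cauchy noise are examples.
3. Each measurement is an outlier independently with probability $q\in(0,1)$, and we put $p=1-q$. The vector $o$ vanishes elsewhere. Its values may be any randomized function of $x$, $A$, $w$ and the outlier locations.

The matrix, the noise and the outlier locations are mutually independent. This is a form of Huber's contamination model [4].

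A *scheme* consists of a distribution for $A$ and a decoder that maps $(y,A)$ to a list of at most $L$ sets. Its *error probability* is the supremum, over $x\in\mathcal X$ and rules for the outlier values, of the probability that the list misses the support of $x$. Its *column weight* is the largest number of nonzero entries in a column of $A$. The parameters $q,\mu,f$ are known and fixed, and all constants may depend on them.

### C. Our Contributions

Define
$$q_1=1-\frac1{2F(\mu/2)},\qquad q^*=\frac{2\mu f(0)}{1+2\mu f(0)} .$$
Standard arguments show that $q_1$ is the limit for unique recovery. Our results describe what happens beyond it.

| Outlier probability | List size | Column weight |
|---|---|---|
| $q<q_1$ | $1$ | $O(\log n)$ suffices |
| $q_1\le q<\min\{q^*,1/2\}$ | $O(1)$ | $k^{o(1)}\log n$ suffices |
| $1/2<q<q^*$ | $O(1)$ | $\Omega(k)$ is necessary, $O(k\log n)$ suffices |
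| $q\ge q^*$ | at least $n/2$ | arbitrary |

Thus the problem breaks down exactly at $q^*$, which tends to $1$ as the signal-to-noise ratio grows. The constant $1/2$ is the limit of sparse matrices, regardless of the decoder. For Gaussian noise,
$$q^*=\frac{\mu}{\mu+\sigma\sqrt{\pi/2}} .$$
At $\mu=2\sigma$, for example, the three boundaries are approximately $0.406$, $0.5$ and $0.615$.

### D. Outline

Section II reviews unique recovery. Section III introduces a multilevel vote and states the main results. Related work appears in Section IV, and Section V discusses one-bit measurements and open questions. The main proofs are in the Appendix.

## II. Review: Sketching and Unique Recovery

A Count-Sketch matrix [5] stacks $T$ independent blocks of $R$ rows. In block $t$, column $j$ has a random sign $s_{tj}$ in a random row $h_{tj}$, and zeros elsewhere. The estimate of $x_j$ is the median over $t$ of $s_{tj}y_{t,h_{tj}}$.

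Suppose $q<q_1$, that is, $pF(\mu/2)>1/2$, and let $R$ be a large multiple of $k$. With probability exceeding $1/2$ by a constant, the row $(t,h_{tj})$ is not an outlier, contains no other support index, and has signed noise below $\mu/2$. The same holds for signed noise above $-\mu/2$. Hence $T=O(\log n)$ blocks give, with high probability, an error below $\mu/2$ in every coordinate. Thresholding recovers the support.

Our converses use a familiar envelope argument from robust statistics (see, for example, [6]).

**Lemma 1:** *If densities $g_\theta$ satisfy $p\int\sup_\theta g_\theta\le1$, then outliers can make the law of a measurement with uncontaminated density $g_\theta$ independent of $\theta$.*

*Proof:* Choose a density $\bar g\ge p\sup_\theta g_\theta$, and draw outlying measurements from $(\bar g-pg_\theta)/q$. ∎

For two translates of $f$ at distance $\ell$, the integral in Lemma 1 is $2F(\ell/2)$. Thus for $q\ge q_1$, no scheme can distinguish $0$ from $\mu e_1$. For all translates in an interval of length $\ell$, unimodality gives
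$$\int\sup_{0\le\theta\le\ell}f(y-\theta)\,dy=1+\ell f(0). \tag{2}$$

## III. The Level-Sketch Procedure

We replace the two signs of Sign-Sketch by $Q+1$ levels,
$$\mathcal G=\{-1,-1+2/Q,\dots,1\}.$$
The matrix $V$ has $T$ blocks of $R$ rows. In block $t$, column $j$ has a uniform level $g_{tj}\in\mathcal G$ in a uniform row $h_{tj}$, with all choices independent. Here $R$ is a constant and $T=O(k\log n)$.

Given a coarse estimate $\hat x$, obtained from separate measurements, we form the residual $y-V\hat x$. For a trial amplitude $\zeta\ne0$, we round each residual to the nearest point of $\zeta\mathcal G$. Block $t$ *votes* for $(j,\zeta)$ if the residual in row $(t,h_{tj})$ rounds to $\zeta g_{tj}$. For a constant $\delta>0$ and a fixed finite set $Z$ of trial amplitudes, let
$$J(\hat x)=\Big\{j:\ (j,\zeta)\text{ receives at least }\big(\tfrac1{Q+1}+\delta\big)T\text{ votes for some }\zeta\in Z\Big\}. \tag{3}$$
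We call this test *Level-Sketch*. It flags coordinates at which $\hat x$ may be badly wrong. The list is obtained by thresholding $\hat x$ and trying both decisions at the few doubtful coordinates.

An error of size $\mu$ at coordinate $j$ collects a vote fraction of about $p(1+2\mu f(0))/(Q+1)$ from the non-outliers alone. This exceeds the chance level $1/(Q+1)$ precisely when $q<q^*$. Outliers can lift other coordinates above chance, but only boundedly many.

### A. Main Results

**Theorem 1:** *Consider the model of Section I-B.*

*(a) If $q<q^*$, there is a scheme with $O(k\log n)$ measurements, list size $O(1)$, error probability at most $1/n$, and a polynomial-time decoder.*

*(b) If $q\ge q^*$, every scheme with error probability at most $1/2$ has $L\ge n/2$, whatever the number of measurements.*

The matrices in part (a) are dense. Below $1/2$, sparse matrices reach the same threshold with slightly more measurements.

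**Theorem 2:** *Let $q<\min\{q^*,1/2\}$, $k\ge3$ and $\Lambda=\sqrt{\log k\,\log\log k}$. There is a scheme with column weight $e^{O(\Lambda)}\log n$, at most $ke^{O(\Lambda)}\log n$ measurements, list size $O(1)$, error probability at most $1/n$, and a polynomial-time decoder.*

Above $1/2$, they cannot.

**Theorem 3:** *Let $q>1/2$ and $d\ge1$. There is $c=c(q,\mu,f)>0$ such that every scheme with column weight at most $d$ and error probability at most $1/2$ satisfies*
$$\log_2L\ge c\,(k/d)^{1/3}-4,$$
*whatever the number of measurements. The same holds if the weight bound is replaced by the weaker condition $\mathbb E\|A\|_F^2\le dn$.*

Together these give the breakdown point for sparse matrices.

**Corollary 1:** *Let $k=\lceil n^\theta\rceil$ with $0<\theta<1$. Recovery with bounded list size and column weight $n^{o(1)}$ is possible for $q<\min\{q^*,1/2\}$ and impossible for $q>\min\{q^*,1/2\}$.*

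To see where the transition comes from, suppose that a few dense rows are appended to a sparse matrix in order to run the vote. Small changes in many amplitudes can cancel the contribution of one coordinate to those rows. In Theorem 2 we add sparse rows on which any such cancellation produces a large discrepancy, and a median detects it. When $q>1/2$, outliers can conceal which of two values a row takes, however far apart they are. Theorem 3 arranges many cancellations so that each row sees essentially only two values.

### B. Computational Complexity Analysis

The decoders use linear programming, counting and, in Theorem 1, a known mean estimation algorithm. Linear programs are counted as polynomial-time operations, and the exponents do not depend on $q,\mu,f$. Acquisition takes $O(nk\log n)$ operations in Theorem 1 and $nk^{o(1)}\log n$ in Theorem 2. The decoder of Theorem 2 takes $(n+k^{O(1)})\,O(\log n)$ operations.

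## IV. Connections with Existing Work

Support recovery from one-bit measurements is studied in [1], [7], [8]. For adversarial outliers and Gaussian matrices, Karmalkar and Price [9] found the breakdown point of $\ell_1$ regression, approximately $0.239$. That threshold concerns estimation by one algorithm, while ours concern exact supports and all matrices and decoders.

List-decodable regression was introduced in [10], [11]. The closest result to Theorem 1 that we know is in [12]. For Gaussian covariates, it locates the best estimation error at $\sigma/p$, up to logarithmic factors in $1/p$, and gives evidence of computational hardness. Das et al. [13] obtain polynomial time when the data arrive in batches that are entirely clean or entirely corrupt. Gandikota, Mazumdar and Pal [14] recover supports from mixtures of sparse signals using designed queries, polynomially many in $k$ and $\log n$, without arbitrary outliers. None of these works gives an exact threshold.

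The cost of sparse matrices has been studied for independent entries [15] and for the restricted isometry property [16]. Those results trade column weight against the number of rows. Theorem 3 applies to arbitrary random matrices, to guarantees for a single fixed signal, and to any number of rows.

Several ingredients are borrowed. Lemma 2 below is the Johnson bound argument. The coarse estimator of Lemma 5 is an auxiliary tool assembled from expander-based coding [17], [18], list-decodable mean estimation [19], [20] applied to blocks as in [13], and $\ell_1$ regression as in [9]. Theorem 2 uses the low-rank entrywise approximation of the identity [21]. The trace estimate in Theorem 3 goes back to the null space argument of [22].

## V. Discussion

One-bit measurements $y=\operatorname{sgn}(Ax+w+o)$ behave differently. Lemma 1, applied on $\{\pm1\}$ to the signals $0$ and $\mu e_1$, shows that unique recovery requires $p(F(\mu)+1/2)>1$. Sign-Sketch attains this limit with a suitable threshold. Up to sampling and collision errors, its average vote has magnitude at most $q$ off the support and at least $2pF(\mu)-1$ on it.

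For $q\ge1/3$, short lists do not help with one-bit data. Consider the $k+1$ signals $\mu\sum_{j\le l}M^{k-j}e_j$, $0\le l\le k$. For any distribution of $A$ and large enough $M$, with probability at least $0.9$ no row takes both a positive and a negative value on them. The envelope in Lemma 1 then has mass at most $3/2$, so outliers can hide $l$ completely. Error probability at most $1/2$ therefore requires $L\ge0.4(k+1)$.

Our constants, including the list sizes, are large and have not been optimized. We do not know whether polylogarithmic column weight suffices in Theorem 2, whether the exponent $1/3$ in Theorem 3 can be raised to $1$, or whether sparse matrices work at $q=1/2<q^*$.

## Appendix

### A. Preliminaries

"With high probability" means with probability at least $1-n^{-10}$. Unlabeled norms are Euclidean or operator norms. We use three known results.

**Fact 1** ([23], with a union bound over supports): Let $\Phi\in\mathbb R^{T\times n}$ have i.i.d. mean-zero entries bounded by $1$, with variance $v$. There are absolute constants $C,c>0$ such that, if $0<\delta\le1$ and $T\ge C\delta^{-2}k\log n$, then with probability at least $1-2e^{-c\delta^2T}$,
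$$\big|\,\|\Phi z\|^2/T-v\|z\|^2\big|\le\delta\|z\|^2\quad\text{for all $2k$-sparse }z.$$

**Fact 2** ([24]): For every $\lambda>0$ there is $b$ such that, for every square $N$, there is an explicit nonnegative integer $N\times N$ matrix $G$ with row and column sums $b$ and $\|G-\frac bN\mathbf1\mathbf1^\top\|\le\lambda b$.

**Fact 3** ([19], [20]): For every $a\in(0,1/2)$ there are $C_a$ and a randomized polynomial-time algorithm which, given a multiset of points and $\varsigma>0$, returns at most $C_a$ points. If a fraction $a$ of the inputs has empirical covariance at most $\varsigma^2I$, then one output lies within $C_a\varsigma$ of their mean. Failure probability $\delta$ costs a factor polynomial in $\log(1/\delta)$ in time.

**Lemma 2:** *Suppose $\|\chi_j\|^2\le T$, $\langle\chi_j,\chi_{j'}\rangle\le\delta^2T/(2R)$ for $j\ne j'$, and $\|\omega\|^2\le RT$. Then at most $2R/\delta^2$ indices satisfy $\langle\chi_j,\omega\rangle\ge\delta T$.*

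*Proof:* If there are $M$ such indices, summing their vectors and applying Cauchy–Schwarz gives $(M\delta T)^2\le RT\big(MT+M^2\delta^2T/(2R)\big)$. ∎

**Lemma 3:** *Let $x\in\mathcal X$ and $0<\varepsilon<\mu/2$. Suppose at most $K$ indices satisfy $|x_j-\hat x_j|>\varepsilon$, and a set $J$ of size at most $K$ contains every $j$ with $|x_j-\hat x_j|\ge\mu-\varepsilon$. From $\hat x$ and $J$ one can list at most $4^K$ sets, including the support of $x$.*

*Proof:* Every index in $U=\{j:\varepsilon<|\hat x_j|<\mu-\varepsilon\}$ has error above $\varepsilon$, so $|U|\le K$. Outside $U\cup J$, we have $x_j\ne0$ if and only if $|\hat x_j|>\varepsilon$. Try all decisions on $U\cup J$. ∎

Our decoders discard any pair $(\hat x,J)$ for which $U$ or $J$ is too large, so the list size is always bounded.

### B. Analysis of the Vote

**Lemma 4:** *Let $q<q^*$. There is $\varepsilon\in(0,\mu/4)$ such that, for every constant $\rho\ge1$, Level-Sketch with $O(k\log n)$ rows has the following property with high probability over $V$, the noise and the outlier locations. For all $x,\hat x\in\mathbb R^n$ and all outlier values, $|J(\hat x)|$ is at most a constant $K$. If moreover $x-\hat x$ is $2k$-sparse with norm at most $\rho$, then $J(\hat x)$ contains every $j$ with $|x_j-\hat x_j|\ge\mu-2\varepsilon$.*

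*Proof:* Choose $\varepsilon\in(0,\mu/4)$ with $p(1+2(\mu-3\varepsilon)f(0))>1$, and put $\Delta=(\mu-3\varepsilon)/Q$. As $Q\to\infty$, we have $Q(2F(\Delta)-1)\to2(\mu-3\varepsilon)f(0)$. We can therefore fix $Q$ and $\delta>0$ such that
$$\pi:=p\,\frac{1+Q(2F(\Delta)-1)}{Q+1}=\frac1{Q+1}+3\delta .$$
Set
$$\eta=\frac{\varepsilon}{2Q},\qquad R=\Big\lceil\frac{2\rho^2}{\delta\eta^2}\Big\rceil,\qquad Z=\{\pm(\mu-2\varepsilon+i\eta):i=0,\dots,\lceil\rho/\eta\rceil\},$$
and let $T$ be a large constant times $k\log n$.

*Few indices are flagged.* Define vectors indexed by block, row and level:
$$\chi_j(t,h,g)=\mathbf 1\{h=h_{tj}\}\Big(\mathbf 1\{g=g_{tj}\}-\frac1{Q+1}\Big).$$
Then $\|\chi_j\|^2\le T$. For $j\ne j'$, the inner product $\langle\chi_j,\chi_{j'}\rangle$ is a sum of $T$ independent mean-zero terms bounded by $1$. By Hoeffding's inequality, with high probability all these inner products are at most $\delta^2T/(2R)$.

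Fix $\zeta$, and let $\omega(t,h,g)$ indicate that row $(t,h)$ rounds to $\zeta g$. Then $\|\omega\|^2=RT$, and $\langle\chi_j,\omega\rangle$ is the vote count minus $T/(Q+1)$. Lemma 2 gives $|J(\hat x)|\le K:=2R|Z|/\delta^2$, whatever the residuals are.

*Large errors are flagged.* Fix $j$ and a sign $s$. Call block $t$ favorable if row $(t,h_{tj})$ is not an outlier and its noise $w$ satisfies
$$sw<\Delta\ \text{ unless }g_{tj}=1,\qquad sw>-\Delta\ \text{ unless }g_{tj}=-1 .$$
The noise condition has probability $2F(\Delta)-1$ at an interior level and $F(\Delta)$ at an end level. Blocks are thus favorable independently with probability $\pi$. With high probability, every pair $(j,s)$ has at least $(\pi-\delta)T$ favorable blocks.

The interference from other coordinates is
$$I_{tj}(z)=\sum_{i\ne j}\mathbf 1\{h_{ti}=h_{tj}\}\,g_{ti}z_i .$$
For fixed $j$, its coefficients are i.i.d., mean zero and bounded by $1$, with variance at most $1/R$. By Fact 1, with high probability
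$$\sum_tI_{tj}(z)^2\le2T\|z\|^2/R\quad\text{for all $j$ and all $2k$-sparse }z .$$
For $z=x-\hat x$ as in the lemma, it follows that $|I_{tj}(z)|>\eta$ in at most $\delta T$ blocks.

Now let $|z_j|\ge\mu-2\varepsilon$ and $s=\operatorname{sgn}z_j$. Choose $\zeta\in Z$ with sign $s$ and $|\zeta-z_j|\le\eta$. In a favorable block with $|I_{tj}(z)|\le\eta$, the residual differs from $\zeta g_{tj}+w$ by at most $2\eta$. Since $\Delta+2\eta\le|\zeta|/Q$, which is half the spacing of $\zeta\mathcal G$, this block votes for $(j,\zeta)$. There are at least $(\pi-2\delta)T$ such blocks, as required by (3). ∎

### C. Proof of Theorem 1

For part (b), let $x=\mu e_j$ with $j$ uniform. Every entry of $Ax$ lies in $[-\mu,\mu]$, and $p(1+2\mu f(0))\le1$. By (2) and Lemma 1, applied independently to each row, outliers can make $(y,A)$ independent of $j$. The success probability is then at most $L/n$.

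For part (a), stack $V$ with the matrix of the next lemma, and apply Lemmas 4 and 3 to each of its outputs. An output within $\rho$ of $x$ has at most $\rho^2/\varepsilon^2$ errors above $\varepsilon$, so the resulting list contains the support. Lemma 4 holds simultaneously for all $\hat x$, so dependence between the two stages is harmless.

**Lemma 5:** *For every $q<1$ there are a constant $\rho$, a random matrix with entries in $[-1,1]$ and $O(k\log n)$ rows, and a polynomial-time algorithm with the following property. For every $k$-sparse $x$, it returns $O(1)$ $k$-sparse vectors, one of which is within $\rho$ of $x$ with high probability.*

*Proof:* Let $\Phi$ be an $N\times n$ matrix of independent signs, where $N$ is an even square of size a large constant times $k\log n$. Put $u=\Phi x$.

*Step 1: It suffices to estimate most entries of $u$.* Write $\nu(v)=\|v\|+\|v\|_1/\sqrt k$. Splitting $v$ into groups of $k$ entries by decreasing magnitude gives pieces whose norms sum to at most $\nu(v)$. Apply Fact 1 with $\delta=1/400$ to pairs of pieces, and take a union bound over row sets. For a small absolute constant $\beta>0$, with high probability
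$$\big|\,\|\Phi_Iv\|^2/|I|-\|v\|^2\big|\le\nu(v)^2/400$$
for all $v\in\mathbb R^n$ and all row sets $I$ with $|I|\ge(1-\beta)N$.

The $\lceil(1-\beta)N\rceil$ smallest entries of $\Phi v$ have magnitude at most $\|\Phi v\|_1/(\beta N)$. This gives the first inequality below, and Cauchy–Schwarz gives the second whenever $|S|\le(\beta/80)^2N$:
$$\frac{\|\Phi v\|_1}N\ge\beta\Big(\|v\|-\frac{\nu(v)}{20}\Big),\qquad \frac{\|\Phi_Sv\|_1}N\le\frac{\beta\,\nu(v)}{40}.$$

Suppose $|\hat u_i-u_i|\le\kappa'$ outside such a set $S$. Let $x'$ minimize
$$\frac{\|\Phi x'-\hat u\|_1}{N}+\frac{\beta\|x'\|_1}{10\sqrt k},$$
and put $v=x'-x$. Comparing the objective at $x'$ and $x$ gives
$$0\ge\frac{\|\Phi v\|_1-2\|\Phi_Sv\|_1}N-2\kappa'+\frac\beta{10}\Big(\frac{\|v\|_1}{\sqrt k}-2\|v\|\Big)\ge0.7\beta\|v\|-2\kappa' .$$
Keeping the $k$ largest entries of $x'$ at most doubles the error, which is therefore at most $6\kappa'/\beta$.

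*Step 2: Measurements and local lists.* Choose $W$ with $\Pr(|w_1|\le W)\ge1/2$, and put $a=p/4$ and $\ell=\lceil2/a\rceil$. Take $G$ and $b$ from Fact 2, where $1/\lambda$ is a large integer chosen below. Row $j$ of $G$ selects $b$ entries of $u$, with multiplicity. Call this vector $u^{(j)}$.

Let $H$ be a $b'\times b$ matrix, with $b'=\ell^2b$, whose rows have $\ell_1$ norm at most $1$ and any $b$ of whose rows are independent. A scaled Vandermonde matrix will do. We measure $Hu^{(j)}$ for every $j$. These are $b'N$ linear measurements of $x$, with coefficients in $[-1,1]$.

Call block $j$ good if at least $ab'$ of its measurements are non-outliers with noise at most $W$ in magnitude. Blocks are good independently with probability at least $1-e^{-8}$, so with high probability at least half are good.

In each block, consider the sets of $\lceil ab'\rceil$ rows on which some $Hc$ fits the data to within $W$. Choose a maximal family of these sets with pairwise intersections smaller than $b$, and keep one fitting vector $c$ for each. There are fewer than $\ell$ candidates, since $\ell$ such sets would cover at least $2b'-\ell^2b/2>b'$ rows. In a good block, maximality gives a candidate that fits on $b$ rows where $u^{(j)}$ also fits. This *accurate* candidate satisfies $\|c-u^{(j)}\|_\infty\le\kappa$, for a constant $\kappa=\kappa(H,W)>0$.

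*Step 3: Joining the lists.* Partition $\mathbb R$ into cells of length $3\kappa/\lambda^2$, trying each of the $\lambda^{-2}$ offsets that are multiples of $3\kappa$. For some offset, the set $U$ of indices $i$ with $u_i$ within $\kappa$ of a cell boundary has size at most $\lambda^2N$. Consider that offset.

Encode a candidate as a count vector indexed by pairs (index, cell): each of its $b$ entries adds $1$ at the index it estimates and the cell containing it. Pad with zero vectors to obtain $\ell N$ points. Let $\xi$ be the indicator of the $N$ pairs $(i,\text{cell of }u_i)$. Let the rows of $X$ encode accurate candidates from $N/2$ good blocks, and let $X'$ encode the corresponding true vectors $u^{(j)}$.

Fact 2 gives $\|X'-\frac bN\mathbf1\xi^\top\|\le\lambda b$. The matrices $X$ and $X'$ differ only in columns with index in $U$. The restriction of either to those columns is nonnegative, and its row Gram matrix is entrywise dominated by a submatrix of $G_UG_U^\top$, where $G_U$ consists of the columns of $G$ in $U$. Its norm is thus at most $\|G_U\|\le2\lambda b$. Hence
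$$\|X-\tfrac bN\mathbf1\xi^\top\|\le5\lambda b .$$

With $\varsigma=5\lambda b\sqrt{2/N}$, the rows of $X$ have covariance at most $\varsigma^2I$ and mean within $\varsigma$ of $\frac bN\xi$. Apply Fact 3 with fraction $1/(2\ell)$, and multiply its outputs by $N/b$. One result $\hat\xi$ satisfies $\|\hat\xi-\xi\|^2\le C\lambda^2N$, where $C$ depends only on $\ell$.

For each $i$, let $\hat u_i$ be the midpoint of a cell maximizing $\hat\xi(i,\cdot)$. A wrong cell contributes at least $1/2$ to the squared error. Choosing $\lambda$ so that $2C\lambda^2\le(\beta/80)^2$ meets the requirement of Step 1, with $\kappa'=3\kappa/\lambda^2$. Run Step 1 for every offset and every output. ∎

### D. Proof of Theorem 2

The construction does not use $k\le n$, so we may enlarge $k$ beyond any given constant. Since $p>1/2$, we can choose $W\ge1$ with $p\Pr(|w_1|\le W)>1/2$. Put $\rho=2W$, and take $\varepsilon$ and $K$ from Lemma 4.

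*Step 1: Sparse rows that detect cancellation.* Let $B$ be the least power of two above $e^{3\Lambda}$. Let $D$ be the least positive integer with $N:=B^{D+1}\ge20k$, and put $\gamma=\varepsilon/(2\rho D)$. By Hoeffding's inequality, random sampling yields a matrix $C\in\{\pm1\}^{t\times B}$, with $t=O(\gamma^{-2}\log B)$, such that
$$\Psi:=C^\top C/t=I+\gamma E,\qquad E\in[-1,1]^{B\times B}.$$
For large $k$ we have $N\le20kB$, $D\le2\log k/(3\Lambda)$ and $\log t\le3\log\log k$. In particular, $t^D\le B$.

Index $\mathbb R^N$ by $j=(j_0,\dots,j_D)\in\{1,\dots,B\}^{D+1}$. We call $j$ a *bucket* and $j_0$ its *region*. With $I$ the $B\times B$ identity, define
$$A_l=I^{\otimes l}\otimes E\otimes C^{\otimes(D-l)}\quad(1\le l\le D),$$
$$Y_i=I\otimes(\text{row $i$ of }C^{\otimes D})\quad(1\le i\le t^D).$$
Each $A_l$ has entries in $[-1,1]$, at most $N$ rows, and column weight at most $B^2$. Each $Y_i$ has $B$ rows and a single $\pm1$ in every column.

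Telescoping gives
$$t^{-D}\sum_iY_i^\top Y_i=I\otimes\Psi^{\otimes D}=I^{\otimes(D+1)}+\gamma\sum_{l=1}^DI^{\otimes l}\otimes E\otimes\Psi^{\otimes(D-l)} .$$
The $l$th summand is $\big(I^{\otimes(l+1)}\otimes(C^\top/t)^{\otimes(D-l)}\big)A_l$, and every row of its left factor has $\ell_1$ norm $1$. Consequently, for all $z\in\mathbb R^N$ and all $j$,
$$|z_j|\le t^{-D}\sum_i|(Y_iz)_{j_0}|+\gamma\sum_{l=1}^D\|A_lz\|_\infty . \tag{4}$$

*Step 2: One round.* Hash the $n$ coordinates independently and uniformly to the buckets, and let $u\in\mathbb R^N$ hold the bucket sums of $x$. Let $H$ be a $B\times B$ Hadamard matrix, so that $\|Hv\|_\infty\ge\|v\|$. Measure

- every entry of every $A_lu$ and $HY_iu$, each repeated $O(\log N)$ times;
- every $VY_iu$, where $V$ comes from Lemma 4 with dimension and sparsity both equal to $B$.

All coefficients lie in $[-1,1]$. A round has column weight $O(DB^2\log N)=e^{O(\Lambda)}$ and $O(DN\log N)=ke^{O(\Lambda)}$ rows.

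Call the round successful if two conditions hold. First, for every repeated row, more than half its copies are non-outliers with noise at most $W$ in magnitude. Second, the event of Lemma 4 holds for every $i$. Success does not depend on the outlier values, and has probability at least $0.95$.

Use linear programming to find $\hat u$ that fits the medians of all repeated rows to within $W$. In a successful round $u$ is feasible, so $z=u-\hat u$ satisfies $\|A_lz\|_\infty\le\rho$ and $\|Y_iz\|\le\rho$. Write $\psi(a)=t^{-D}\sum_i|(Y_iz)_a|$. By (4) and Jensen's inequality,
$$|z_j|\le\psi(j_0)+\varepsilon/2,\qquad\sum_a\psi(a)^2\le\rho^2 .$$
Thus at most $4\rho^2/\varepsilon^2$ regions contain a bucket with error above $\varepsilon$.

If $|z_j|\ge\mu-\varepsilon$, then $\psi(j_0)\ge\mu-3\varepsilon/2$. Each term in this average is at most $\rho$, so at least a fraction $\varepsilon/(2\rho)$ of the terms are at least $\mu-2\varepsilon$. For those $i$, Lemma 4 gives $j_0\in J(Y_i\hat u)$.

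We flag every region that lies in at least a fraction $\varepsilon/(2\rho)$ of the sets $J(Y_i\hat u)$. In a successful round, at most $2\rho K/\varepsilon$ regions are flagged, and they include every region with a bucket error of at least $\mu-\varepsilon$. Put $K_1=\max\{4\rho^2/\varepsilon^2,2\rho K/\varepsilon\}$. If the program is infeasible or more than $K_1$ regions are flagged, set $\hat u=0$ and flag nothing.

*Step 3: Combining rounds.* Run an odd number $T=O(\log n)$ of independent rounds. Let $\hat x_r$ be the median, over rounds, of the estimate for the bucket of coordinate $r$. Since $k/N\le0.05$ and $B$ is large, Hoeffding's inequality shows that with high probability:

- for every $r$, at least $0.8T$ rounds are successful and put no other support index in its bucket;
- any two coordinates share a region in at most $0.045\,T/K_1$ rounds.

If $|x_r-\hat x_r|\ge\mu-\varepsilon$, then at least half the estimates of $x_r$ are that far off. Hence the region of $r$ is flagged in at least $0.3T$ rounds. Let $J$ be the set of all coordinates with this last property. Apply Lemma 2 with $\chi_r$ the indicator of the pairs (round, region of $r$), $\omega$ the indicator of the flagged pairs, $R=K_1$ and $\delta=0.3$. It gives $|J|\le23K_1$.

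Now let $\omega$ instead indicate the regions of successful rounds that contain a bucket error above $\varepsilon$. The same argument shows that at most $23K_1$ coordinates have $|x_r-\hat x_r|>\varepsilon$. Lemma 3 completes the proof. ∎

### E. Proof of Theorem 3

Assume $\mathbb E\|A\|_F^2\le dn$, and put
$$b=\frac{2q-1}{4pf(0)},\qquad\tau=2\lceil\log_2L\rceil+6 .$$
Then $2p(1+2bf(0))=1$. By (2) and Lemma 1, outliers can hide the value of a row whenever it lies in a union of two known intervals of length $2b$.

We show that the error probability exceeds $1/2$ if
$$\tau\le k\quad\text{and}\quad\tau^3\le\frac{b^2k}{256\mu^2d}. \tag{5}$$
Since $\tau\le2\log_2L+8$ and $d\ge1$, this implies the theorem.

*Step 1: A random signal.* Let $g=\lfloor k/\tau\rfloor\ge k/(2\tau)$. Independently of $A$, choose disjoint uniformly random sets $G_1,\dots,G_\tau$ of $g$ coordinates, a uniform index $j_i$ in each $G_i$, and independent fair bits $u_i$. Set $x_{j_i}=\mu u_i$. Draw the other entries in these sets independently and uniformly from $[M,2M]$, where $M=16\mu k$, and set all remaining entries to zero. Then $x\in\mathcal X$. Write $\Xi$ for the collection consisting of $A$, the sets $G_i$ and the indices $j_i$.

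*Step 2: Successive cancellations.* We construct vectors $z_1,\dots,z_\tau$ from $\Xi$. At step $i$, let
$$\mathcal H_i=\Big\{r:\sum_{l<i}|(Az_l)_r|>b\Big\}.$$
Let $P_i$ be the orthogonal projection onto the vectors supported in $G_i$ that are annihilated by all rows in $\mathcal H_i$. Call $i$ *active* if $(P_i)_{j_ij_i}\ge1/2$, and in that case put
$$z_i=\mu P_ie_{j_i}/(P_i)_{j_ij_i}.$$
Otherwise put $z_i=0$. For active $i$, we have $(z_i)_{j_i}=\mu$ and $\|z_i\|\le\sqrt2\mu$.

Conditionally on $A$, the sets and $j_1,\dots,j_{i-1}$, the projection $P_i$ is fixed and $j_i$ is uniform in $G_i$. Writing $A_{G_i}$ for the columns of $A$ in $G_i$, we obtain
$$\mathbb E\|Az_i\|^2\le\frac{4\mu^2}g\,\mathbb E\|AP_i\|_F^2\le\frac{4\mu^2}g\,\mathbb E\|A_{G_i}\|_F^2\le4\mu^2d .$$
By Cauchy–Schwarz, $b^2|\mathcal H_i|\le\tau\sum_{l<i}\|Az_l\|^2$. Hence $\mathbb E|\mathcal H_i|\le4\mu^2d\tau^2/b^2$.

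The trace of $P_i$ is at least $g-|\mathcal H_i|$, so at most $2|\mathcal H_i|$ of its diagonal entries in $G_i$ are below $1/2$. By (5),
$$\Pr(i\text{ is inactive})\le\frac{2\,\mathbb E|\mathcal H_i|}g\le\frac{16\mu^2d\tau^3}{b^2k}\le\frac1{16}.$$
By Markov's inequality, at least $\tau/2$ steps are active with probability at least $7/8$.

*Step 3: Each row sees two intervals.* Put $x^0=x-\sum_iu_iz_i$, and fix a row $r$. If $\sum_i|(Az_i)_r|\le b$, then $(Ax)_r$ lies within $b$ of $(Ax^0)_r$. Otherwise, let $i$ be the first step at which the partial sum exceeds $b$. The earlier terms total at most $b$, and all later terms vanish by construction. Thus $(Ax)_r$ lies within $b$ of one of
$$(Ax^0)_r,\qquad(Ax^0)_r+(Az_i)_r .$$
These centers depend only on $(\Xi,x^0)$. Applying Lemma 1 to each row, outliers can make the conditional law of $y$ depend only on $(\Xi,x^0)$.

*Step 4: The active bits remain hidden.* For active $i$, we have $x^0_{j_i}=0$. Given $\Xi$ and $u$, the entries of $x^0$ in $\bigcup_i(G_i\setminus\{j_i\})$ are uniform on a cube of side $M$, shifted by a vector of $\ell_1$ norm at most $\tau\sqrt{2g}\,\mu\le2\mu k$. Removing this shift changes the joint law by at most $2\mu k/M=1/8$ in total variation. After its removal, the active bits are independent and uniform given $(\Xi,x^0,y)$.

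Different values of these bits give different supports. Even a decoder that is told $(\Xi,x^0)$ therefore succeeds with probability at most
$$\tfrac18+\tfrac18+L\,2^{-\tau/2}\le\tfrac38 .$$
By averaging, some fixed choice of the sets, the indices and $x$ has success probability at most $3/8$. This choice specifies a signal in $\mathcal X$ and an admissible rule for the outlier values. ∎

## References

[1] J. Haupt and R. Baraniuk, "Robust support recovery using sparse compressive sensing matrices," in *Proc. CISS*, 2011.

[2] J. Wright and Y. Ma, "Dense error correction via $\ell^1$-minimization," *IEEE Trans. Inf. Theory*, 2010.

[3] N. Nguyen and T. Tran, "Exact recoverability from dense corrupted observations via $\ell_1$-minimization," *IEEE Trans. Inf. Theory*, 2013.

[4] P. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, 1964.

[5] M. Charikar, K. Chen, and M. Farach-Colton, "Finding frequent items in data streams," in *Proc. ICALP*, 2002.

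[6] I. Diakonikolas, D. Kane, and A. Stewart, "List-decodable robust mean estimation and learning mixtures of spherical Gaussians," in *Proc. STOC*, 2018.

[7] A. Gupta, R. Nowak, and B. Recht, "Sample complexity for 1-bit compressed sensing and sparse classification," in *Proc. ISIT*, 2010.

[8] X. Li and A. Mazumdar, "Support recovery in one-bit compressed sensing with near-optimal measurements and sublinear time," arXiv:2511.10777.

[9] S. Karmalkar and E. Price, "Compressed sensing with adversarial sparse noise via L1 regression," arXiv:1809.08055.

[10] S. Karmalkar, A. Klivans, and P. Kothari, "List-decodable linear regression," in *Proc. NeurIPS*, 2019.

[11] P. Raghavendra and M. Yau, "List decodable learning via sum of squares," in *Proc. SODA*, 2020.

[12] I. Diakonikolas, D. Kane, A. Pensia, T. Pittas, and A. Stewart, "Statistical query lower bounds for list-decodable linear regression," in *Proc. NeurIPS*, 2021.

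[13] A. Das, A. Jain, W. Kong, and R. Sen, "Efficient list-decodable regression using batches," arXiv:2211.12743.

[14] V. Gandikota, A. Mazumdar, and S. Pal, "Support recovery of sparse signals from a mixture of linear measurements," arXiv:2106.05951.

[15] W. Wang, M. Wainwright, and K. Ramchandran, "Information-theoretic limits on sparse signal recovery: Dense versus sparse measurement matrices," *IEEE Trans. Inf. Theory*, 2010.

[16] J. Nelson and H. Nguyen, "Sparsity lower bounds for dimensionality reducing maps," in *Proc. STOC*, 2013.

[17] N. Alon, J. Bruck, J. Naor, M. Naor, and R. Roth, "Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs," *IEEE Trans. Inf. Theory*, 1992.

[18] V. Guruswami and P. Indyk, "Linear time encodable and list decodable codes," in *Proc. STOC*, 2003.

[19] M. Charikar, J. Steinhardt, and G. Valiant, "Learning from untrusted data," in *Proc. STOC*, 2017.

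[20] I. Diakonikolas, D. Kane, D. Kongsgaard, J. Li, and K. Tian, "List-decodable mean estimation in nearly-PCA time," in *Proc. NeurIPS*, 2021.

[21] N. Alon, "Perturbed identity matrices have high rank: Proof and applications," *Combin. Probab. Comput.*, 2009.

[22] A. Cohen, W. Dahmen, and R. DeVore, "Compressed sensing and best $k$-term approximation," *J. Amer. Math. Soc.*, 2009.

[23] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*, Cambridge Univ. Press, 2012.

[24] S. Hoory, N. Linial, and A. Wigderson, "Expander graphs and their applications," *Bull. Amer. Math. Soc.*, 2006.
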